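\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\Piid}{P_{\rm iid}}
\newcommand{\Pmg}{P_{\rm mg}}

\begin{document}
\title{\bf Exact worst-case tails for random walks\\ self-normalized at order $1<\beta<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang proved a Dzhaparidze--van Zanten type inequality for martingales with moments of order $\beta\in(1,2)$, on the event that the self-normalizer lies in a window $[b,bM]$. We determine how far it can be improved for sums of i.i.d.\ centered variables with finite $\beta$-th moment, observed at all times. For fixed $\beta$ and $x\to\infty$, we find the worst-case probability of reaching the level $x$ up to a factor $1+o(1)$, uniformly in $M\ge2$. It is a sum of two terms with different exponents. The first has no polynomial prefactor and does not depend on $M$. The second matters only when $M$ is doubly exponential in $x^{\beta/(\beta-1)}$. For general martingales we find the worst case up to a power of $x$; there the factor $\ln M$ multiplies the first term.
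\end{abstract}

\section{Introduction}
Freedman's inequality \cite{F75} bounds the tail of a martingale with bounded differences in terms of its conditional variance. Dzhaparidze and van Zanten \cite{DV01} removed the boundedness by adding the squares of the large differences to that variance. Delyon \cite{D09} obtained a Gaussian bound in which the positive parts of the differences enter through their values and the negative parts through their conditional moments.

Fan, Grama and Liu \cite{FGL17} carried Delyon's bound over to infinite variance. Fix $\beta\in(1,2)$ and put $q=\beta/(\beta-1)$. For martingale differences $(\xi_i,\mathfrak F_i)$ in $L^\beta$, let
\[
S_n=\sum_{i=1}^n\xi_i,\qquad G_n=\sum_{i=1}^n(\xi_i^+)^\beta+\sum_{i=1}^n\EE[(\xi_i^-)^\beta|\mathfrak F_{i-1}],
\]
and for $a>0$ let
\[
\kappa(a)=\max_{y>0}(y-ay^\beta)=q^{-1}(\beta a)^{-1/(\beta-1)}.
\]
They proved that for all $x,b>0$,
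\begin{equation}\label{fgl}
\PP\big(S_n\ge xb\text{ and }G_n^{1/\beta}\le b\text{ for some }n\big)\le\exp\{-\kappa(1)x^q\}.
\end{equation}
Using the peeling method of Liptser and Spokoiny \cite{LS00}, Zhang \cite[Theorem 2.5]{Z20} derived a self-normalized version. It implies that for $x,b>0$ and $M\ge1$,
\begin{equation}\label{zh}
\PP\big(S_n\ge xG_n^{1/\beta},\ b\le G_n^{1/\beta}\le bM\big)\le(1+2(1+x)\ln M)\,e^{-\kappa(1)x^q/\beta}.
\end{equation}
By stopping, the same bound holds for the union of these events over $n$.

The power $x^q$ is known to be correct. As observed in \cite{FGL17}, this follows from self-normalized moderate deviations for laws with regularly varying tails; see Shao \cite{S97} and Jing, Liang and Zhou \cite{JLZ12}. Those results are not uniform over the law. The factor $\ln M$ corresponds to the iterated logarithm in the time-uniform bounds of de la Pe\~na, Klass and Lai \cite{PKL04} and Whitehouse et al.\ \cite{W24}. We know of no earlier matching lower bound for the event in \eqref{zh}.

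Here we compute the exact asymptotics of its worst-case probability for i.i.d.\ differences. The answer has a different form from \eqref{zh}, because $G_n$ treats the two signs differently. Negative jumps are charged in advance through $n\EE(\xi_1^-)^\beta$. All their sizes share this one budget, and together they give only one chance to reach the level $x$. Positive jumps are charged when they occur. A single law can therefore give many almost independent chances, each of them exponentially smaller than the first.

Section 2 states the results, Section 3 gives two applications, and Section 4 contains the proofs.

\section{Main Result}
Throughout, $\beta\in(1,2)$ is fixed and $C$ denotes positive constants depending only on $\beta$. Put
\[
\psi_-(z)=e^{-z}-1+z,\qquad\psi_+(z)=z-\ln(1+z),\qquad c_\pm=\max_{z>0}\frac{\psi_\pm(z)}{z^\beta}.
\]
The constant $c_+$ already appears in \cite{PKL04}. By Lemma \ref{const}, the maxima are attained at unique points $u_\pm$, and the numbers
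\[
\rho_-=\frac{u_-}{(\beta-1)(e^{u_-}-1)},\qquad\rho_+=\frac1{(\beta-1)(1+u_+)}
\]
lie in $(0,1)$. Define
\[
\kappa_\pm=\kappa(c_\pm),\qquad A_-=\frac1{\sqrt{1-\rho_-}},\qquad A_+=\frac{\rho_+}{\sqrt{1-\rho_+}}.
\]
Then $\kappa(1)<\kappa_-<\kappa_+$. For $\beta=3/2$ we have $\kappa_-\approx0.92$ and $\kappa_+\approx1.46$, while the constants in the exponents of \eqref{fgl} and \eqref{zh} are about $0.15$ and $0.10$.

Let $\Pmg(x,M)$ be the supremum of
\begin{equation}\label{event}
\PP\big(S_n\ge xG_n^{1/\beta}\text{ and }b\le G_n^{1/\beta}\le bM\text{ for some }n\ge1\big)
\end{equation}
over $b>0$ and all martingale differences in $L^\beta$. Let $\Piid(x,M,R)$ be its supremum over $b>0$ and all i.i.d.\ sequences, in their natural filtration, such that
\begin{equation}\label{class}
\EE\xi_1=0,\qquad0<\EE|\xi_1|^\beta<\infty,\qquad\EE(\xi_1^+)^\beta\le R\,\EE(\xi_1^-)^\beta.
\end{equation}
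In $\Piid$, the value $M=\infty$ removes the window and $R=\infty$ removes the last condition.

\begin{theorem}\label{main}
Let
\[
J=\frac{\min\{\frac{\beta-1}2\ln M,\ \ln R\}}{q\ln x}.
\]
As $x\to\infty$, uniformly in $M\in[2,\infty]$ and $R\in[1,\infty]$,
\begin{equation}\label{maineq}
\Piid(x,M,R)=(1+o(1))\Big(A_-e^{-\kappa_-x^q}+1-\exp\big\{-A_+Je^{-\kappa_+x^q}\big\}\Big).
\end{equation}
\end{theorem}

Thus, for $R=\infty$, widening the window costs nothing asymptotically if and only if $\ln M=o(e^{(\kappa_+-\kappa_-)x^q}\ln x)$. Taking $M=\infty$ gives an inequality with no window; bounded values of $x$ are absorbed in $C$.

\begin{corollary}\label{nowin}
If the $\xi_i$ are i.i.d.\ and satisfy \eqref{class} with $1\le R<\infty$, then for all $x\ge2$,
\[
\PP\big(S_n\ge xG_n^{1/\beta}\text{ for some }n\ge1\big)\le C\Big(e^{-\kappa_-x^q}+\frac{\ln R}{\ln x}\,e^{-\kappa_+x^q}\Big).
\]
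For fixed $R$, the supremum of the left side over these laws is asymptotic to $A_-e^{-\kappa_-x^q}$ as $x\to\infty$.
\end{corollary}

For $\beta=2$ the left side would equal one, by the law of the iterated logarithm. For very wide windows, \eqref{maineq} gives a Gumbel limit.

\begin{corollary}
Fix $y\in\mathbb R$ and define $x$ by $\kappa_+x^q=\ln(\ln M/\ln\ln\ln M)+y$. As $M\to\infty$,
\[
\Piid(x,M,\infty)\to1-\exp\big\{-\tfrac{\beta-1}2A_+e^{-y}\big\}.
\]
\end{corollary}

The next result shows that identical distribution is essential.

\begin{theorem}\label{mg}
For all $x\ge x_0(\beta)$ and $2\le M<\infty$,
\[
\frac1C\min\Big\{1,\Big(1+\frac{\ln M}{\ln x}\Big)e^{-\kappa_-x^q}\Big\}\le\Pmg(x,M)\le Cx^{q/2}(\ln M)\,e^{-\kappa_-x^q}.
\]
The lower bound holds already for independent differences.
\end{theorem}

So $\kappa_-$ is the best constant in the exponent of \eqref{zh}, and the factor $\ln M$ is needed there. We do not determine the power of $x$ for general martingales.

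\section{Application}
\subsection{Critical values under optional stopping}
Suppose that $S_n/G_n^{1/\beta}$ is monitored while the normalizer passes through a window of ratio $M$. The distribution-free critical values at level $\alpha$ are
\[
x_{\rm iid}=\inf\{x>0:\Piid(x,M,\infty)\le\alpha\},\qquad x_{\rm mg}=\inf\{x>0:\Pmg(x,M)\le\alpha\}.
\]
\begin{theorem}\label{crit}
As $\alpha\to0$, uniformly in $2\le M<\infty$,
\[
x_{\rm iid}^q\sim\max\Big\{\frac{\ln(1/\alpha)}{\kappa_-},\frac{\ln(1/\alpha)+\ln\ln M}{\kappa_+}\Big\},\qquad x_{\rm mg}^q\sim\frac{\ln(1/\alpha)+\ln\ln M}{\kappa_-}.
\]
\end{theorem}

\subsection{Linear regressions}
Let $X_k=\vartheta\phi_k+e_k$, where $(\phi_k)$ and $(e_k)$ are independent i.i.d.\ sequences in $L^\beta$. Let $\hat\vartheta_n$ be the least-squares estimator, and form $G_n$ from $\xi_k=\phi_ke_k$.

\begin{theorem}\label{reg}
Assume that $\phi_1$ is symmetric and a.s.\ nonzero, and that $e_1$ is centered and nondegenerate. Then for all $x\ge2$,
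\[
\PP\Big((\hat\vartheta_n-\vartheta)\sum_{k=1}^n\phi_k^2\ge xG_n^{1/\beta}\text{ for some }n\ge1\Big)\le Ce^{-\kappa_-x^q}.
\]
\end{theorem}

\section{Proof of Theorems}
We take $x$ large. The terms $o(\cdot)$ and $O(\cdot)$ are uniform in $b$, $M$, $R$ and the law. Write
\[
N_a=\kappa(a)x^q,\quad N_\pm=\kappa_\pm x^q,\quad y_a=\Big(\frac x{\beta a}\Big)^{1/(\beta-1)},\quad w(z)=\min(z,z^\beta).
\]
The letter $\Pi$ denotes a Poisson process of rate one, with jump times $\Gamma_1<\Gamma_2<\cdots$. To prove the uniform statement \eqref{maineq}, it suffices to consider sequences of parameters along which
\begin{equation}\label{ell}
Je^{-N_+}\to\ell\in[0,\infty].
\end{equation}

\subsection{Auxiliary lemmas}
\begin{lemma}\label{const}
For either sign, $\psi(z)/z^\beta$ has a unique maximizer $u$, and
\[
u\psi'(u)=\beta\psi(u),\qquad u^2\psi''(u)=\beta(\beta-1)\rho\,\psi(u),\qquad0<\rho<1.
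\]
Moreover $c_+<c_-<1$.
\end{lemma}
\begin{proof}
The function $k(z)=z\psi'(z)-\beta\psi(z)$ has $k(0)=k'(0)=0$ and tends to $-\infty$. Its second derivative is $e^{-z}(2-\beta-z)$ or $(1+z)^{-3}(2-\beta-\beta z)$. So $k$ is first strictly convex and then strictly concave. It has a single positive zero $u$, and $k'(u)<0$. Since $\rho=u\psi''(u)/((\beta-1)\psi'(u))$, this inequality says that $\rho<1$. Finally, $\psi_+'<\psi_-'$ and $\psi_-(z)<\min(z,z^2)\le z^\beta$ for $z>0$.
\end{proof}

Let $u=u_+$, $v=\ln(1+u)=u-c_+u^\beta$ and $L_t=v\Pi_t-ut$. The Cram\'er--Lundberg approximation \cite[Chapter IV]{AA10}, with claim size $v$, premium rate $u$ and adjustment coefficient $1$, gives
\begin{equation}\label{CL}
\lim_{y\to\infty}e^y\,\PP\big(\sup_tL_t>y\big)=\frac{u-v}{(1+u)v-u}=\rho_+.
\end{equation}
The last equality follows from $u^2=\beta(1+u)(u-v)$.

\begin{lemma}\label{small}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with $n\EE w(|Y_1|)\le\zeta\le1$. Outside an event of probability at most $C\zeta^{1/4}$,
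\[
\max_{k\le n}\Big|\sum_{i\le k}(Y_i-\EE Y_i)\Big|\le\zeta^{1/4}\quad\text{and}\quad\sum_{i\le n}|Y_i|^\beta\le\zeta^{1/4}.
\]
\end{lemma}
\begin{proof}
Split $Y_i$ at $|Y_i|=1$. Doob's $L^2$ inequality for the small parts and the triangle inequality for the large parts bound the mean of the maximum by $2\sqrt\zeta+2\zeta$. Also $\PP(\max|Y_i|>1)\le\zeta$ and $\EE\sum|Y_i|^\beta1_{\{|Y_i|\le1\}}\le\zeta$. Apply Markov's inequality.
\end{proof}

The next lemma uses the change of measure familiar from nonlinear renewal theory; see Lai and Siegmund \cite{LS77}.

\begin{lemma}\label{poi}
Let $0\le h=h(x)\to0$ and $T_\pm=N_\pm/((\beta-1)\psi_\pm(u_\pm))$. Define two events.
\begin{itemize}
\item $E^-$: for some real $t\in[0.9T_-,1.1T_-]$ we have $t-\Pi_t>xt^{1/\beta}+h$.
\item $E^+$: for some integer $t\in[0.9T_+,1.1T_+]$ we have $t-\Gamma_t>xt^{1/\beta}+h$, and the first $t+1$ interarrival times exceed $N_+^{-2}$.
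\end{itemize}
Then $\PP(E^\pm)\ge(A_\pm-o(1))e^{-N_\pm}$.
\end{lemma}
\begin{proof}
Drop the subscripts and put $\mu=(\beta-1)\psi(u)$. Let $W_t=u(t-\Pi_t)-\psi(u)t$ in the first case and $W_t=u(t-\Gamma_t)-\psi(u)t$ in the second. Then $e^{W_t}$ is a martingale. It defines a measure $\QQ$ under which $\Pi$ has rate $e^{-u}$ or $1+u$, respectively. By Lemma \ref{const}, $W$ then has drift $\mu$ and variance $u^2\psi''(u)=\beta\rho\mu$ per unit time. The required inequality is $W_t>f(t)$, where
\[
f(t)=uxt^{1/\beta}-\psi(u)t+uh,\quad f(T)=N+uh,\quad f'(T)=0,\quad f''(T)=-\frac\mu{\beta T}.
\]

Let $\sigma=\inf\{t\ge T/2:W_t\ge f(t)-N^{1/4}\}$. The strong law gives $\sigma/T\to1$ in $\QQ$-probability. The upward jumps of $W$ are bounded, and so is $f'$ on $[T/2,\infty)$. Hence $W_\sigma=f(\sigma)-N^{1/4}+O(1)$ when $\sigma>T/2+1$. Since $f(\sigma)-\mu\sigma=-(\mu+o(1))(\sigma-T)+o(1)$ in probability, Anscombe's theorem gives, jointly,
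\[
\frac{\sigma-T}{\sqrt T}\Rightarrow\sqrt{\beta\rho/\mu}\,\mathcal Z,\qquad N-f(\sigma)\Rightarrow\frac\rho2\mathcal Z^2,
\]
with $\mathcal Z$ standard normal.

Fix $K$ and restrict to $|\sigma-T|\le K\sqrt T$, where $e^{N-f(\sigma)}$ is bounded. Let $\tau$ be the first passage time of $W$ above $f(\sigma)+1/K$ after $\sigma$. With conditional probability $1-o(1)$ we have $\tau\le\sigma+N^{1/3}$, and then $f(\tau)=f(\sigma)+o(1)<W_\tau$. The conditional $\QQ$-mean of $e^{-(W_\tau-f(\sigma)-1/K)}$ tends to a number $\nu$. In the first case $\nu=1$, as there is no overshoot. In the second $\nu=\rho_+$, because the expression on the left of \eqref{CL} is this mean for a barrier at distance $y$.

In the second case, the condition on the first $\tau$ interarrival times fails with $\QQ$-probability $o(1)$. The condition on the next one costs a factor $1-o(1)$ under $\PP$. Since $d\PP=e^{-W_\tau}d\QQ$ at time $\tau$,
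\[
\liminf e^N\PP(E^\pm)\ge\nu e^{-1/K}\,\EE\big[e^{\rho\mathcal Z^2/2};\ |\mathcal Z|\le K\sqrt{\mu/(\beta\rho)}\big].
\]
Let $K\to\infty$.
\end{proof}

Put $t_n=\ln G_n^{1/\beta}$. For a Borel set $U\subset\mathbb R$, let $\cC(U)$ be the event that $S_n\ge xG_n^{1/\beta}$ and $t_n\in U$ for some $n$. Let $\|U\|$ be the least number of unit intervals covering $U$. If $S_n\ge xG_n^{1/\beta}>0$, direct substitution gives
\begin{equation}\label{ident}
e^sS_n-ae^{\beta s}G_n-N_a\ge-N_a\,\chi(s+t_n-\ln y_a),
\end{equation}
where $\chi(r)=(e^{\beta r}-\beta e^r+\beta-1)/(\beta-1)=\beta r^2/2+O(|r|^3)$ near zero.

\begin{lemma}\label{peel}
Let $0<a\le1$. Suppose that $\exp\{\lambda S_n-a\lambda^\beta G_n\}$ is a supermartingale for every $\lambda=y_ae^{-t}$ with $t\in U$. Then $\PP(\cC(U))\le C\|U\|\sqrt{N_a}\,e^{-N_a}$.
\end{lemma}
\begin{proof}
Cover $U$ by at most $C\|U\|\sqrt{N_a}$ intervals of length $N_a^{-1/2}$, and choose a point of $U$ in each. By \eqref{ident}, a crossing with $t_n$ in one of these intervals makes the corresponding supermartingale at least $e^{N_a-C}$. Apply Ville's inequality.
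\end{proof}

\subsection{Proof of Theorem \ref{main}: the lower bound}
By monotonicity in $M$ and $R$, we may assume $\ell<\infty$ in \eqref{ell}. Put
\[
\Lambda=x^q\ln x,\quad k=\max\Big\{1,\Big\lfloor\frac{qJ\ln x}{\ln\Lambda}\Big\rfloor\Big\},\quad z_j=\Lambda^{2j/(\beta-1)},\quad p_j=\frac{\Lambda^{-j}}{z_j}.
\]
Thus $p_jz_j=\Lambda^{-j}$, $p_jz_j^\beta=\Lambda^j$ and $p_j\le\Lambda^{-3j}$. Take independent Poisson processes $\Pi^1,\dots,\Pi^k$, let $P_{ji}=\Pi^j_{ip_j}-\Pi^j_{(i-1)p_j}$, and define the i.i.d.\ centered variables
\[
\xi_i=-z_1(P_{1i}-p_1)+\sum_{j=2}^kz_j(P_{ji}-p_j).
\]
The constant part of $\xi_i$ lies in $(0,1/\Lambda]$. With $Y_i=\sum_{j\ge2}z_jP_{ji}$, it follows that
\begin{equation}\label{parts}
(1-o(1))\Lambda\le\EE(\xi_1^-)^\beta\le(1+p_1)\Lambda,\qquad(\xi_i^+)^\beta\le\Lambda^{-1}+(1+\Lambda^{-2})Y_i^\beta.
\end{equation}
Minkowski's inequality gives $\EE(\sum_{l\le j}z_lP_{l1})^\beta\le C\Lambda^j$. So the ratio $\EE(\xi_1^+)^\beta/\EE(\xi_1^-)^\beta$ is at most $1$ if $k=1$, and at most $C\Lambda^{k-1}\le\Lambda^k\le R$ if $k\ge2$. Hence \eqref{class} holds.

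Take $h=(\ln x)^{-1/5}$. Let $E_1$ be the event $E^-$ for $\Pi^1$, and for $j\ge2$ let $E_j$ be the event $E^+$ for $\Pi^j$. These events are independent. Shrinking each within $\sigma(\Pi^j)$, we may assume that their probabilities equal $(A_\pm-o(1))e^{-N_\pm}$.

Fix $j$ and condition on a path of $\Pi^j$ in $E_j$, with $t$ as in Lemma \ref{poi}. Put $n=\lceil t/p_1\rceil$ if $j=1$, and $n=\lceil\Gamma_t/p_j\rceil$ otherwise. Then $np_j\le Cx^q$. The variables $U_i=\sum_{l\ne j}z_lP_{li}$ are independent of $\Pi^j$. Using $\beta$-th moments for $l<j$ and first moments for $l>j$, we get
\[
n\,\EE w(U_1/z_j)\le Cnp_j/\Lambda\le C/\ln x.
\]
For $j\ge2$, exactly $t$ of $P_{j1},\dots,P_{jn}$ equal one and the rest vanish. With probability $1-O(x^q\Lambda^{-3})$, $U_i=0$ at all these $t$ indices. Apply Lemma \ref{small} to the signed sum of the other jumps and to the sum of the other positive jumps, both bounded by $U_i$. Together with \eqref{parts}, this shows that with conditional probability $1-o(1)$,
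\[
S_n/z_j\ge xt^{1/\beta}+h-o(h),\qquad G_n/z_j^\beta\le t+o(h).
\]
The derivative of $xt^{1/\beta}$ is bounded in this range, so $S_n\ge xG_n^{1/\beta}$.

These crossings lie in the window with $b^\beta=0.8T_-z_1^\beta$. Indeed, for $j=1$ we have $b^\beta\le G_n\le1.5b^\beta$. For $j\ge2$ we have $b\le z_j\le G_n^{1/\beta}\le Cbz_k/z_1\le bM$, because $z_k\le M$. Therefore
\[
\Piid(x,M,R)\ge1-\prod_{j=1}^k(1-\PP(E_j))-o(1)\sum_{j=1}^k\PP(E_j).
\]
The sum is bounded, $k-1=(1-o(1))J+O(1)$, and $e^{-N_+}=o(e^{-N_-})$. This gives the lower bound in \eqref{maineq}.\qed

\subsection{Proof of Theorem \ref{main}: the upper bound}
We may assume $\ell<\infty$, since otherwise the right side of \eqref{maineq} tends to one. Fix a law satisfying \eqref{class}. Write $\xi=\xi_1$, $m=\EE(\xi^-)^\beta$ and
\[
\eta=x^{-q}(\ln x)^2,\qquad\varepsilon=\eta\ln x,\qquad\delta=\varepsilon^{1/3}.
\]
Put $\varphi_a(z)=e^{z-az^\beta}-1-z$, $g(s)=e^{-\beta s}\psi_-(e^s)$ and
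\[
\bar a(s)=\frac{\EE\psi_-(e^s\xi^-)}{me^{\beta s}}=\frac1m\EE\big[(\xi^-)^\beta g(s+\ln\xi^-);\ \xi<0\big].
\]
Thus $\bar a$ is an average of translates of $g$. In particular $0<\bar a\le c_-$, $\int\bar a\le C$ and $|\bar a'|+|\bar a''|\le C$. Since $\EE\xi=0$,
\begin{equation}\label{mgf}
\EE\exp\{e^s\xi-ae^{\beta s}(\xi^+)^\beta\}=1+\EE\varphi_a(e^s\xi^+)+\EE\psi_-(e^s\xi^-).
\end{equation}
Call $(s,a)$ \emph{admissible} if
\begin{equation}\label{adm}
\EE\varphi_a(e^s\xi^+)\le(a-\bar a(s))\,me^{\beta s}.
\end{equation}
In that case $\exp\{e^sS_n-ae^{\beta s}G_n\}$ is a supermartingale. As $\varphi_a\le0$ for $a\ge c_+$, every pair with $a\ge\max(c_+,\bar a(s))$ is admissible. Let
\[
V_a=\{t:(\ln y_a-t,a)\text{ is not admissible}\}.
\]
Lemma \ref{peel} applies to every Borel set disjoint from $V_a$.

\begin{lemma}\label{few}
We have $\|\{s:\bar a(s)>c_+/2\}\|\le C$, and $\|V_a\|\le Ce^{2\kappa(a)}(1+\ln R)$ for $0<a\le1$.
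\end{lemma}
\begin{proof}
Let $\gamma=2-\beta$. For $z\le1$ we have $\varphi_a(z)\le-az^\beta+z^2$, and always $\varphi_a\le e^{\kappa(a)}$. Considering $z\le1$ and $z>1$ separately gives
\[
\varphi_a(z)\le-a\frac{z^\beta}{1+z^\gamma}+6e^{\kappa(a)}\frac{z^{\beta+\gamma}}{(1+z^\gamma)^2}.
\]
Let $H(s)=m+\EE[(\xi^+)^\beta/(1+(e^s\xi^+)^\gamma)]$. It decreases from at most $(1+R)m$ to $m$. If \eqref{adm} fails, then $aH\le Ce^{\kappa(a)}|H'|+\bar am$ at $s$. So the function $\pi=|H'|/H+\bar a$ satisfies $\pi(s)\ge ae^{-\kappa(a)}/C\ge e^{-2\kappa(a)}/C$. Now $\int\pi\le\ln(1+R)+C$, and both $\pi$ and $\bar a$ vary by at most a factor $C$ on any unit interval. Both claims follow.
\end{proof}

To obtain exact constants we use the method of mixtures \cite{RS70,PKL04}, letting the coefficient $a$ depend on $s$ and on the law. Let $c\in\{c_-,c_+\}$ and $N=N_c$. Given admissible pairs $(s,a(s))$ for $s$ in a set $I$, put
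\begin{equation}\label{mix}
Z_n=\sqrt{\frac{\beta N}{2\pi}}\int_I\exp\big\{e^sS_n-a(s)e^{\beta s}G_n-N_{a(s)}\big\}\,ds.
\end{equation}
This is a nonnegative supermartingale when $Z_0<\infty$.

\begin{lemma}\label{lap}
Suppose that $S_n\ge xG_n^{1/\beta}$, and let $s_*=\ln y_{c-\eta}-t_n$. If $[s_*-\delta,s_*+\delta]\subset I$, $|a'|\le C\delta$ on this interval, and $|a(s_*)-c|\le C\varepsilon$, then $Z_n\ge1-o(1)$.
\end{lemma}
\begin{proof}
On this interval $N_{a(s)}=(1+o(1))N$, and the argument of $\chi$ in \eqref{ident} is $(1+O(\delta))(s-s_*)+O(\varepsilon)$. We have $\varepsilon\sqrt N\to0$ and $\delta\sqrt N\to\infty$. Substitute $s=s_*+r/\sqrt N$ and use Fatou's lemma.
\end{proof}

\begin{lemma}\label{neg}
$\PP(\cC(V_{c_--\eta}))\le(A_-+o(1))e^{-N_-}$.
\end{lemma}
\begin{proof}
Use \eqref{mix} with $c=c_-$, $a=\bar a$ and $I=\{\bar a\ge c_+\}$. If $t_n\in V_{c-\eta}$, then $\bar a(s_*)>c-\eta$. Since $\bar a\le c$ and $|\bar a''|\le C$, this forces $|\bar a'(s_*)|\le C\sqrt\eta\le C\delta$. So Lemma \ref{lap} applies, and Ville's inequality bounds the probability by $(1+o(1))Z_0$.

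The function $a\mapsto e^{-N_a}$ is convex where $N_a\ge\beta$, hence on $(0,c]$. Jensen's inequality and Fubini's theorem give
\[
\int_Ie^{-N_{\bar a(s)}}ds\le\int_{\mathbb R}e^{-N_{g(s)}}ds=(1+o(1))\,e^{-N}\sqrt{\frac{2\pi}{\beta N(1-\rho_-)}}.
\]
The last step is Laplace's method. It applies because $g$ decays exponentially in both directions and has its unique maximum $c$ at $\ln u_-$, where $g''=-c\beta(\beta-1)(1-\rho_-)$.
\end{proof}

We turn to the positive jumps. Until the end of this subsection, $c=c_+$ and $u=u_+$. The function $d=-\varphi_c$ satisfies $d(z)\sim cz^\beta$ at zero and $d(z)\sim z$ at infinity. Its only positive zero is $u$. With $\omega(z)=z^\beta e^{z-cz^\beta}$, Lemma \ref{const} gives
\begin{equation}\label{curv}
d'(u)=0,\qquad u^2d''(u)=c\beta(\beta-1)(1-\rho_+)\,\omega(u)>0.
\end{equation}
Consequently
\begin{equation}\label{dlow}
d(z)\ge C^{-1}w(z)\min\{1,(z-u)^2\}.
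\end{equation}
For $0\le\zeta\le c/2$, Taylor's formula in $\zeta$ gives
\begin{equation}\label{tay}
\varphi_{c-\zeta}(z)\le-d(z)+\zeta\omega(z)+C\zeta^2w(z).
\end{equation}
Call $s$ \emph{critical} if
\[
\bar a(s)\le c/2\quad\text{and}\quad\EE d(e^s\xi^+)+me^{\beta s}\le\varepsilon\,\EE w(e^s\xi^+).
\]
Since $\omega\le Cw$, \eqref{tay} shows that $s$ is critical whenever $\bar a(s)\le c/2$ and $(s,c-\eta)$ is not admissible.

For critical $s$, let $B_s=\{|e^s\xi-u|\le\delta\}$ and $p(s)=\PP(B_s)$. By \eqref{dlow}, the complement of $B_s$ carries at most a fraction $C\delta$ of $\EE w(e^s\xi^+)$. Hence $0<\EE w(e^s\xi^+)\le Cp(s)$, and
\begin{align}
\EE[w(e^s\xi^+);B_s^c]&\le C\delta p(s),\label{conc1}\\
\EE[w(e^s\xi^+);|e^s\xi-u|\ge u/2]+me^{\beta s}&\le C\varepsilon p(s).\label{conc2}
\end{align}

\begin{lemma}\label{clus}
\textup{(i)} The critical points form clusters of diameter at most $C\delta$, at mutual distances at least $(2-o(1))q\ln x/(\beta-1)$. An interval of length $\ln M$ meets at most $(1+o(1))J+1$ clusters.

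\textup{(ii)} Let $s$ be critical, $p=p(s)$, and let $T_0$ be fixed. Then $p=o(1)$, and the walk can be coupled with $\Pi$ so that, with probability $1-o(1)$, uniformly in $n\le\lceil T_0/p\rceil$,
\[
e^sS_n=u(\Pi_{np}-np)+o(1),\qquad e^{\beta s}G_n=u^\beta\Pi_{np}+o(1).
\]
\end{lemma}
\begin{proof}
(i) Let $s$ and $s'=s+h$ be critical, with $h>\ln\frac{u+\delta}{u-\delta}$. Then $B_s$ and $B_{s'}$ are disjoint, so \eqref{conc1} gives
\[
e^{-\beta h}p(s')\le C\delta p(s),\qquad e^hp(s)\le C\delta p(s').
\]
Multiplying these shows that $h\ge2$ for large $x$. Then \eqref{conc2} applies, and both inequalities hold with $\varepsilon$ in place of $\delta$. Thus
\[
e^{-(\beta-1)h}\le C\varepsilon^2,\qquad e^{-\beta s'}p(s')\le C\varepsilon\,e^{-\beta s}p(s).
\]
As $\ln(1/\varepsilon)\sim q\ln x$, the first inequality gives the separation and the count in terms of $M$. Every critical point satisfies $m/(C\varepsilon)\le e^{-\beta s}p(s)\le CRm$. So the second inequality shows that the total number $j$ of clusters satisfies $(C\varepsilon)^{-j}\le CR$. This gives the count in terms of $R$.

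(ii) Rescale so that $s=0$. We have $pu/2\le\EE\xi^+=\EE\xi^-\le(C\varepsilon p)^{1/\beta}$, so $p=o(1)$. The variable $Y=\xi1_{B_0^c}$ has $\EE w(|Y|)\le C\delta p$. By Lemma \ref{small}, its centered sums and its contribution to $G_n$ are negligible. Also $nm=o(1)$. On $B_0$ we have $\xi=u+O(\delta)$. Finally, the Bernoulli and Poisson laws with mean $p$ are at total variation distance at most $p^2$, so the counting processes can be coupled with error probability $o(1)$.
\end{proof}

\begin{lemma}\label{pos}
For every cluster $\mathcal K$, $\ \PP(\cC(\ln y_{c-\eta}-\mathcal K))\le(A_++o(1))e^{-N_+}$.
\end{lemma}
\begin{proof}
Rescale so that $0\in\mathcal K$, and put $p=p(0)$, $N=N_+$. Let $I=[-C\delta,C\delta]$ contain the $\delta$-neighbourhood of $\mathcal K$. Each of the functions $f=d,\ zd',\ z^2d'',\ \omega,\ w$ satisfies $|f|\le Cw$ and is Lipschitz near $u$. By \eqref{conc1}, $\EE f(e^s\xi^+)=p(f(u)+O(\delta))$ on $I$. Hence $D(s)=\EE d(e^s\xi^+)\ge0$ satisfies
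\[
D+|D'|\le C\delta p,\qquad D''=p\,(u^2d''(u)+O(\delta))\qquad\text{on }I.
\]
Use \eqref{mix} with
\[
a(s)=c-(1-\sqrt\delta)\,\frac{D(s)}{p\,\omega(u)}.
\]
By \eqref{tay}, $\EE\varphi_{a(s)}(e^s\xi^+)\le-D+(1-\sqrt\delta)(1+O(\delta))D\le0$. Also $\bar a(s)\le c/2+C\delta\le a(s)$. So these pairs are admissible. On $\mathcal K$ we have $D\le C\varepsilon p$. Lemma \ref{lap} therefore shows that our event implies $\sup_nZ_n\ge1-o(1)$.

Let $s_1$ minimize $D$ on $I$. The estimate for $D''$, the convexity of $\kappa$ and \eqref{curv} give
\[
N_{a(s)}\ge N+N\frac{c-a(s)}{(\beta-1)c}\ge N+(1-o(1))\frac{\beta N(1-\rho_+)}2(s-s_1)^2.
\]
Hence $Z_0\le(1+o(1))(1-\rho_+)^{-1/2}e^{-N}$.

It remains to gain the factor $\rho_+$ over Ville's inequality. Fix a large $K$ and let $\sigma=\inf\{n:Z_n\ge e^{-K}\}$. Since $Z_{n+1}/Z_n\le e^{\kappa(c/2)}$, we have $Z_\sigma\le Ce^{-K}$. Given $\mathfrak F_\sigma$, the process $Z_{\sigma+n}/Z_\sigma$ is a supermartingale. It is an average over $s\in I$ of $\exp\{e^sS_n'-a(s)e^{\beta s}G_n'\}$, where $(S',G')$ is an independent copy of $(S,G)$. By Lemma \ref{clus}(ii), with probability $1-o(1)$ its logarithm equals $L_{np}+o(1)$ for $n\le n_0=\lceil T_0/p\rceil$. Using Ville's inequality after $n_0$, we get, uniformly in $y\ge0$,
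\[
\PP\big(\sup_nZ_{\sigma+n}\ge e^yZ_\sigma\,\big|\,\mathfrak F_\sigma\big)\le\PP\big(\sup_tL_t>y-\tfrac1K\big)+\EE\min(1,e^{L_{n_0p}+1})+o(1).
\]
The middle term is arbitrarily small for large $T_0$, because $L_t\to-\infty$. Take $y=-\ln Z_\sigma-o(1)\in[K-C,K]$. By \eqref{CL}, for large $x$ the right side is at most $(\rho_++\zeta_K)Z_\sigma$, where $\zeta_K\to0$ as $K\to\infty$. Finally $\EE[Z_\sigma;\sigma<\infty]\le Z_0$. Let $x\to\infty$ and then $K\to\infty$.
\end{proof}

\paragraph{Summing over the window.}
Let $\mathcal W$ be an interval of length at most $\ln M$. Let $j(\mathcal W)$ be the number of clusters meeting $\ln y_{c-\eta}-\mathcal W$. We claim that
\begin{equation}\label{sum}
\PP(\cC(\mathcal W))\le(A_-+o(1))e^{-N_-}+\big(A_+j(\mathcal W)+o(1+J)\big)e^{-N_+}.
\end{equation}
Note that $N_{c_\pm-\eta}\ge N_\pm+(\ln x)^2/C$.

First consider $\mathcal W\setminus V_{c-\eta}$. Put $a_0=c-\eta$, and define $a_k$ for $k\ge1$ by $\kappa(a_k)=\kappa_++k$. This set is covered by the sets $U_k=(\mathcal W\cap V_{a_{k+1}})\setminus V_{a_k}$, $k\ge0$, together with $U_\infty=\bigcap_kV_{a_k}^c$. Applying Lemma \ref{peel} to bounded parts of $U_\infty$ and letting $k\to\infty$ gives $\PP(\cC(U_\infty))=0$. By Lemma \ref{few},
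\[
\|U_k\|\le Ce^{2k}(1+\ln\min(M,R))\le Ce^{2k}(1+J)\ln x.
\]
So Lemma \ref{peel} gives $\sum_k\PP(\cC(U_k))=o(1+J)e^{-N_+}$.

Next consider $t\in\mathcal W\cap V_{c-\eta}$, and put $s=\ln y_{c-\eta}-t$. The points with $\bar a(s)>c/2$ form a set $U$ with $\|U\|\le C$. Lemma \ref{peel} gives $\PP(\cC(U\setminus V_{c_--\eta}))=o(e^{-N_-})$, and Lemma \ref{neg} covers the rest of $U$. For all other points $s$ is critical, and Lemmas \ref{clus}(i) and \ref{pos} apply. This proves \eqref{sum}.

Take $\mathcal W=[\ln b,\ln bM]$. Since $j(\mathcal W)\le(1+o(1))J+1$, \eqref{sum} proves the upper bound when $\ell=0$.

\paragraph{The case $0<\ell<\infty$.}
We must show that $\limsup\PP(\cC(\mathcal W))\le1-e^{-A_+\ell}$. Put $x'=x(1-x^{-2q})$, which changes $N_\pm$ by $o(1)$. In this paragraph, clusters and $j(\cdot)$ refer to the level $x'$.

Fix an integer $r>A_+\ell$. List the clusters counted by $j(\mathcal W+[-1,0])$ in decreasing order, and choose a point from every $\lceil J/r\rceil$-th one. This gives critical points $s_1>\dots>s_{r'}$ with $r'\le r$. With $s_0=\infty$ and $s_{r'+1}=-\infty$, let
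\[
\mathcal W_i=\mathcal W\cap[-s_i+(2q+2)\ln x,\ -s_{i+1}],\qquad0\le i\le r'.
\]
The rest of $\mathcal W$ lies in at most $r$ intervals of length $O(\ln x)$. By Lemma \ref{peel} with $a=c_-$, it contributes $o(1)$. Since $\ln y_{c-\eta}=O(\ln x)$ and the clusters are at least $\ln x$ apart, $j(\mathcal W_i+[-1,0])\le J/r+C$.

For $i\ge1$, let $\sigma_i=\inf\{n:t_n>-s_i\}$. The events $\cC(\mathcal W_l)$ with $l<i$ belong to $\mathfrak F_{\sigma_i}$. By Lemma \ref{clus}(ii), with $T_0$ arbitrarily large, $|S_{\sigma_i}|$ and $G_{\sigma_i}^{1/\beta}$ are at most $xe^{-s_i}$ with probability $1-o(1)$. On that event, a crossing with $t_n\in\mathcal W_i$ gives
\[
S_n-S_{\sigma_i}\ge x'(G_n-G_{\sigma_i})^{1/\beta},\qquad G_n/2\le G_n-G_{\sigma_i}\le G_n.
\]
So the walk restarted at $\sigma_i$ reaches the level $x'$ in the window $\mathcal W_i+[-1,0]$. This event is independent of $\mathfrak F_{\sigma_i}$. By \eqref{sum}, with $x'$ and $eM$, its probability is at most $A_+\ell/r+o(1)$. The same bound holds for $\cC(\mathcal W_0)$. Induction on $i$ yields
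\[
1-\PP(\cC(\mathcal W))\ge(1-A_+\ell/r)^{r+1}-o(1).
\]
Letting $r\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{mg}}
The conditional form of \eqref{mgf}, with $\varphi_{c_-}\le0$ and $\psi_-(z)\le c_-z^\beta$, shows that $\exp\{\lambda S_n-c_-\lambda^\beta G_n\}$ is a supermartingale for every $\lambda>0$. Lemma \ref{peel} gives the upper bound.

For the lower bound, put $N=N_-$, $p=N^{-2/(\beta-1)}$, $n_0=\lceil2T_-/p\rceil$ and
\[
k=\max\big\{1,\lfloor\min(e^N,\ln M/(3\ln N))\rfloor\big\}.
\]
Form $k$ consecutive blocks of $n_0$ independent variables. Those in block $j$ are the increments of $N^{3j}(t-\Pi^j_t)$ over intervals of length $p$.

Measure $S$ in units of $N^{3j}$ and $G$ in units of $N^{3j\beta}$. The first $n$ steps of block $j$ add $np-\Pi^j_{np}$ to $S$ and $np+O(1/N)$ to $G$. The earlier blocks are independent of $\Pi^j$, and their contributions to $|S|$ and $G$ have mean $O(N^{-2})$. Take $h=N^{-1/2}$. Given the event $E^-$ for $\Pi^j$, there is then a crossing with $G\in[0.8T_-,1.2T_-]$, with probability $1-o(1)$.

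All these crossings lie in a window of ratio at most $2N^{3(k-1)}\le M$. The $k$ events are independent, and by Lemma \ref{poi} we may shrink each to have probability $e^{-N}$. So \eqref{event} is at least $1-(1-e^{-N})^k-o(ke^{-N})\ge ke^{-N}/2$.\qed

\subsection{Proof of Theorems \ref{crit} and \ref{reg}}
Let $B$ be either of the expressions claimed in Theorem \ref{crit}; it tends to infinity uniformly in $M$. Fix $\gamma\in(0,1)$. By Theorem \ref{main} or \ref{mg}, the worst-case probability divided by $\alpha$ tends to zero at $x^q=(1+\gamma)B$ and to infinity at $x^q=(1-\gamma)B$, since powers of $x$ are $e^{o(B)}$. Monotonicity in $x$ proves Theorem \ref{crit}.

In Theorem \ref{reg} we have $(\hat\vartheta_n-\vartheta)\sum_{k\le n}\phi_k^2=S_n$. The $\xi_k$ are i.i.d.\ and symmetric, so Corollary \ref{nowin} applies with $R=1$.\qed

\end{document}
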